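# Exact and Efficient Conformal Calibration with Partially Labeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conformal calibration when each unit is labeled with a known probability, as in semi-supervised learning, targeted annotation and randomized experiments. Weighted conformal prediction has exact coverage in this setting, but it ignores the unlabeled covariates, and its realized coverage can vary far more than necessary. Semiparametric methods reduce this variance, but their coverage is approximate. We show that exactness costs nothing to first order. Our procedure, RACE, returns a single score threshold whose expected coverage equals the nominal level for every distribution, sample size and auxiliary learner. Its coverage variance is never worse than that of weighted conformal prediction, up to a lower-order term. With a consistent learner it attains the semiparametric bound, with no smoothness or rate conditions. A finite-sample lower bound shows that no exactly calibrated threshold can improve on this leading term at any distribution.

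## 1 Introduction

A conformal prediction set covers a new outcome with probability $1-\alpha$, on average over the calibration sample. A user calibrates once, however, and then lives with the coverage of that particular set. With 100 calibration labels and a 90% target, this coverage has a standard deviation of about three percentage points. Unlabeled covariates are often plentiful, and they carry relevant information: they can reveal that the labeled units happen to be unusually easy or unusually hard.

Using this information appears to conflict with the conformal guarantee. Exact coverage comes from the symmetry of ranks. Efficient estimators come from solving estimating equations that contain a fitted regression function, and their solutions lack this symmetry. The question is whether any procedure has both exact distribution-free coverage and the smallest possible asymptotic coverage variance.

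We answer this question affirmatively, in three parts. First, we construct RACE, for "regression-adjusted calibration with exact coverage". It is exactly valid for an arbitrary learner, and we determine its coverage variance up to a remainder that is uniform over distributions and learners. For Euclidean covariates, one choice of learner makes it efficient at every distribution. Second, we prove a matching lower bound, which holds at each distribution and each sample size. Third, allowing the threshold to depend slightly on the test covariate, we give nested prediction sets that are exact and efficient at every level.

## 2 Coverage prediction for variance reduction

### 2.1 Setup & motivation

A score function $s(x,y)$ has been fixed in advance. We observe covariates $X_1,\dots,X_N$ and indicators $T_1,\dots,T_N$. The outcome $Y_i$, and hence the score $S_i=s(X_i,Y_i)$, is observed only when $T_i=1$.

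**Assumption 1.** i) The triples $(X_i,Y_i,T_i)$ are iid, with $(X_i,Y_i)\sim P$ and $\Pr(T_i=1\mid X_i,Y_i)=\pi(X_i)$. ii) The function $\pi$ is known, and $\pi\ge\pi_0>0$. iii) The distribution function $F$ of the score is continuous.

This assumption is in force throughout. Condition iii) only rules out ties, which can be broken at random in the usual way. We write
$$\beta=1-\alpha\in(0,1),\qquad n=N\pi_0,\qquad W_i=T_i/\pi(X_i).$$
When $\pi\equiv\pi_0$, the number $n$ is the expected number of labels.

A threshold $\hat q\in[-\infty,\infty]$ defines the prediction set $\{y:s(x,y)\le\hat q\}$. Its *realized coverage*, also called training-conditional coverage, is $C=F(\hat q)$. We call a procedure *exact* if $EC=\beta$ for every $P$. Our goal is an exact procedure that minimizes $\operatorname{Var}(C)$.

Fix $q$ with $F(q)=\beta$, and let $I=1\{S\le q\}$ and $g_*(x)=E[I\mid X=x]$. For a function $g$ with values in $[0,1]$, define
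$$\psi_i(g,t)=g(X_i)+W_i\big(1\{S_i\le t\}-g(X_i)\big).$$
Its conditional mean given $(X_i,Y_i)$ is $1\{S_i\le t\}$. It is therefore unbiased for $F(t)$, whatever $g$ is. Its variance at $t=q$ is
$$V(g)=\beta(1-\beta)+E\big[(1/\pi(X)-1)(I-g(X))^2\big]=V_*+\|g-g_*\|_\pi^2,\tag{1}$$
where $\|h\|_\pi^2=E[(1/\pi(X)-1)h(X)^2]$ and
$$V_*=\operatorname{Var}(g_*(X))+E\left[\frac{g_*(X)(1-g_*(X))}{\pi(X)}\right].$$
Weighted conformal prediction corresponds to the constant function $g\equiv\beta$. Its coverage variance is asymptotically $V(\beta)/N$, as Theorem 4 confirms.

To approach $V_*/N$, one could fit $g$ and solve $N^{-1}\sum_i\psi_i(g,t)=\beta$ for $t$. But unbiasedness at each fixed $t$ does not imply $EF(\hat q)=\beta$ at a random root. RACE avoids this inversion. It starts from an exact but noisy threshold, and builds a mean-zero correction that cancels the avoidable noise. A rank argument on a small reserved sample then moves the threshold so that its expected coverage changes by precisely the intended amount.

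### 2.2 Related work

Exact coverage through randomized ranks is classical [22], as is the Beta law of the realized coverage [21]. Weighted conformal prediction [20] extends the guarantee to known covariate shift, and [14] applies it to counterfactuals in randomized experiments. Rejection sampling is used for calibration in [16].

The estimating function $\psi$ and the bound $V_*$ come from the theory of missing data [18]. Calibration based on efficient influence functions is developed in [17, 24]. These papers allow unknown $\pi$, and their guarantees hold up to vanishing error terms. In the semi-supervised setting, [25] imputes scores for unlabeled units, [2] bounds the coverage obtained with synthetic scores, [6] derives high-probability guarantees from prediction-powered confidence bounds, and [15] uses unlabeled data to stabilize localized conformal prediction. Closest in aim is Wang, Peng, Liu and Zou [23], who calibrate with moment functions and reduce the limiting variance of the realized coverage. Auxiliary variables also have a long history in quantile estimation [10, 13]. In particular, [13] uses them to adjust the rank of a sample median.

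Asymptotic variance reduction is thus known. What is new, to our knowledge, is that the full reduction is compatible with the identity $EC=\beta$ for all distributions and learners, together with the finite-sample upper and lower bounds below.

Several components of RACE are borrowed. Passing machine learning predictions through a linear regression to protect against a poor learner follows Guo et al. [7], who combine this with cross-fitting, and Cohen and Fogarty [5]. The weights in that regression are those of empirical efficiency maximization [19]. Fitting at a single pilot threshold follows [12]. Training on earlier data only, so that errors are uncorrelated, is the idea behind progressive validation [3].

### 2.3 Calibration with RACE

We first thin the labeled units. Given the data, draw independent variables $B_i\sim\operatorname{Bernoulli}(\pi_0W_i)$. Then $B_i\le T_i$ and $\Pr(B_i=1\mid X_i,Y_i)=\pi_0$, so the scores with $B_i=1$ are iid from $F$.

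For an index set $J$ and a nonincreasing function $a:\mathbb R\to[0,1]$, draw a fresh $\zeta\sim\operatorname{Unif}(0,1)$ and define
$$Q(J,a)=\sup\Big\{t\in\mathbb R:\ \sum_{i\in J}B_i1\{S_i<t\}+\zeta\le\sum_{i\in J}B_ia(S_i)+a(t)\Big\},\tag{2}$$
with $\sup\emptyset=-\infty$. For the constant function $a\equiv\beta$, this is the randomized split conformal threshold of the thinned sample.

**Algorithm 1: RACE.**

*Input:* an arbitrary learner, and a partition of the indices, fixed in advance, into a reserve $R$ of size $\varepsilon N$ and $K=2L+1$ equal folds $J_1,\dots,J_K$. Here $0<\varepsilon<1$, $L\ge2$, and fold indices are read modulo $K$. Put $\tau=\min(\alpha,\beta)\,\varepsilon n/K$.

1. For each fold $k$:
   - Compute the pilot threshold $t_k=Q(J_{k-2},\beta)$.
   - Apply the learner to $t_k$ and the folds $J_{k-L},\dots,J_{k-2}$. It returns a $[0,1]$-valued prediction $f_k(X)$ of $1\{S\le t_k\}$.
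   - Among the functions $g=\lambda_0(1-f_k)+\lambda_1f_k$ with $\lambda\in[0,1]^2$, let $g_k$ minimize
   $$\sum_{i\in J_{k-1}}W_i\,(1/\pi(X_i)-1)\,\big(1\{S_i\le t_k\}-g(X_i)\big)^2.$$
   - For $i\in J_k$, compute
   $$d_i=B_i\big(1\{S_i\le t_k\}-\beta\big)-\pi_0\big(\psi_i(g_k,t_k)-\beta\big).$$
   - Starting from zero, add these terms in index order. Stop as soon as the running sum exceeds $\tau-2$ in absolute value, or the fold ends. Call the result $\Delta_k$. (If $\tau<2$, then $\Delta_k=0$.)
2. Set $q_0=Q(J_1\cup\dots\cup J_K,\beta)$ and $b=\beta+(\varepsilon n)^{-1}\sum_k\Delta_k$.
3. Return $\hat q=Q(R,a)$, where $a(t)=(1-\varepsilon)1\{t\le q_0\}+\varepsilon b$.

**Remark 1.** Thinning discards labels, but this has no first-order cost. The term $d_i$ is a difference of two statistics with the same mean. The first cancels the noise in $q_0$, and the second replaces it with the noise of the regression-adjusted estimator, which uses every label in the fold.

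**Remark 2.** Stopping the sums keeps $b$ in $[0,1]$ without changing its mean. Clipping them would in general introduce bias.

**Remark 3.** Of any two folds, only one is used to build the other's adjustment. This makes the fold errors uncorrelated, so the learner need not be stable or convergent.

### 2.4 The coverage of RACE

Below, $C=F(\hat q)$, and $c$ denotes a constant depending only on $\alpha$ and $K$. For a fitted function $g$, the quantities $V(g)$ and $\|g-g_*\|_\pi$ are computed with $g$ held fixed. The proofs are collected in the appendices.

The first result says that (2) converts any nonincreasing function into a threshold with the same expected coverage.

**Proposition 1.** *For fixed $J$ and fixed nonincreasing $a:\mathbb R\to[0,1]$, the threshold $Q=Q(J,a)$ satisfies $EF(Q)=Ea(S)$. Moreover, almost surely,*
$$\Big|\sum_{i\in J}B_i\big(1\{S_i\le Q\}-a(S_i)\big)\Big|\le2.\tag{3}$$

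The identity is linear in $a$, so mean-zero corrections to $a$ leave expected coverage unchanged.

**Theorem 1.** *For every distribution, sample size and learner, RACE satisfies $EC=\beta$.*

We next determine the variance. Define
$$\Lambda=\frac1N\sum_k\sum_{i\in J_k}\big(\psi_i(g_k,q)-\beta\big),\qquad \bar V=\frac1K\sum_kEV(g_k),\qquad \eta=\varepsilon+\frac1{\varepsilon\sqrt n}.$$

**Theorem 2.** *If $n^{-1/2}\le\varepsilon\le1/2$, then for every distribution and learner,*
$$E(C-\beta+\Lambda)^2\le\frac{c\eta}{n}\qquad\text{and}\qquad\Big|\operatorname{Var}(C)-\frac{\bar V}{N}\Big|\le\frac{c\eta}{n}.$$

The constant does not depend on $\pi_0$. The theorem therefore also covers samples in which a vanishing fraction of the units is labeled. The regression step controls $\bar V$.

**Proposition 2.** *Under the conditions of Theorem 2,*
$$EV(g_k)\le E\min\{V(\beta),V(f_k)\}+\frac{c}{\pi_0\sqrt n}.$$

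Choosing $\varepsilon$ to balance the two terms of $\eta$ gives our main efficiency statement.

**Corollary 1.** *Suppose in addition that $\frac12n^{-1/4}\le\varepsilon\le2n^{-1/4}$.*

*i) For every distribution and learner,*
$$\operatorname{Var}(C)\le\frac1N\min\Big\{V(\beta),\ V_*+\frac1K\sum_kE\|f_k-g_*\|_\pi^2\Big\}+cn^{-5/4}.$$

*ii) Fix $P$, $\pi$ and $K$, and let $N\to\infty$. If $E\|f_k-g_*\|_\pi^2\to0$ for each $k$, then $N\operatorname{Var}(C)\to V_*$ and $\sqrt N(C-\beta)\rightsquigarrow\mathcal N(0,V_*)$.*

*iii) If $X\in\mathbb R^d$, histogram regression on cubes of side $N^{-1/(2d)}$ satisfies the condition in ii) for every $P$.*

It remains to show that $V_*$ is the right target. A general *calibration rule* maps the data, possibly at random, to a set $\Gamma$ of pairs $(x,y)$. Its realized coverage is $C=P(\Gamma)$.

**Theorem 3.** *Fix $s$ and $\pi$.*

*i) Every exact rule of the form $\Gamma=\{s\le\hat q\}$ satisfies, at every $P$ and $N$,*
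$$\sqrt{\operatorname{Var}(C)}\ \ge\ \sqrt{V_*/N}-1/n.$$

*ii) Suppose a sequence of general rules satisfies $\sup_P|EC-\beta|=o(N^{-1/2})$. Then $\liminf_N N\operatorname{Var}(C)\ge V_*$ at every $P$ for which $E\,P(\Gamma\,\triangle\,\{s\le q\})\to0$.*

These bounds are pointwise, so even an exact threshold tailored to one distribution cannot improve on $V_*/N$ there to first order. Part ii) includes rules that overcover by $O(1/N)$, as nonrandomized conformal methods do. Its last condition says that the rule converges to the set prescribed by the score.

### 2.5 Calibration at all levels

RACE targets one level. A second construction handles all levels together, if the threshold may depend on the test covariate.

Let $H(\cdot\mid x)$ be a continuous distribution function for each $x$, obtained independently of the calibration data. We regard it as a working model for the score. For a test covariate $x$, put $X_0=x$ and $W_0=1/\pi(x)$. Let $t_\beta(x)$ be the smallest solution of
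$$\frac1{N+1}\sum_{i=0}^NH(t\mid X_i)=\beta.$$
Draw $\zeta\sim\operatorname{Unif}(0,1)$, and let $\Gamma_\beta$ consist of the pairs $(x,y)$ such that
$$\sum_{i=1}^NW_i1\{S_i<s(x,y)\}+\zeta W_0\ \le\ \sum_{i=0}^NW_i\,H(t_\beta(x)\mid X_i).\tag{4}$$

**Theorem 4.** *i) The sets $\Gamma_\beta$ increase with $\beta$, and $E\,P(\Gamma_\beta)=\beta$ for all $\beta\in(0,1)$, $P$, $N$ and $H$.*

*ii) Fix $P$, $\pi$ and $\beta$, and let $H=H_N$. Suppose that $E|H_N(t^\circ_N\mid X)-g_0(X)|\to0$ for some $t^\circ_N$ depending on the data only through $H_N$, and some fixed $[0,1]$-valued $g_0$ with $Eg_0(X)=\beta$. Then $C=P(\Gamma_\beta)$ satisfies*
$$N\operatorname{Var}(C)\to V(g_0),\qquad\sqrt N(C-\beta)\rightsquigarrow\mathcal N(0,V(g_0)).$$

If $H$ does not depend on $x$, then (4) is randomized weighted conformal prediction, and $g_0\equiv\beta$. If $H_N(t\mid X)$ converges in $L^1$ to $\Pr(S\le t\mid X)$ for each $t$, then the limiting variance is $V_*$ at every level. Fitting $H_N$ on $o(N)$ units set aside for that purpose does not change the limit. By part i), the p-value $1-\inf\{\beta:(X,Y)\in\Gamma_\beta\}$ of a test pair is exactly uniform.

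## 3 A worked example

The following calculation compares the limiting variances in closed form. Take $\beta=0.9$. Suppose that 85% of inputs are easy, with $g_*=1$, and 15% are hard, with $g_*=1/3$. We consider two designs, each of which labels 5% of the units on average. The table gives the limit of $N\operatorname{Var}(C)$.

| Labeling probabilities | Split conformal after thinning | Weighted conformal | RACE, consistent learner |
|---|---|---|---|
| 0.05 everywhere | 1.800 | 1.800 | 0.723 |
| 0.02 on easy, 0.22 on hard | 4.500 | 0.795 | 0.208 |

The columns are $\beta(1-\beta)/\pi_0$, $V(\beta)$ and $V_*$, and all three methods are exact. Asymptotically, weighted conformal prediction needs 2.5 times as many labels as RACE under the first design, and 3.8 times as many under the second.

For any constant labeling probability $\pi_0$,
$$\frac{V_*}{V(\beta)}=1-(1-\pi_0)\frac{\operatorname{Var}(g_*(X))}{\beta(1-\beta)}.$$
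The gain is large when labels are scarce and the covariates predict which units will be covered.

## 4 Implementation

With $K=5$, RACE needs five calls to the learner, five two-parameter regressions, and $O(N\log N)$ further operations. Each threshold in (2) is found by sorting. The output is one number, so deployment requires neither the learner nor any randomization.

The remainder in Corollary 1 is smaller than $1/n$ only by a factor $n^{-1/4}$, and we have not optimized its constant. The corollary should not be read as a guarantee of improvement in small samples. When a pretrained model of the score is available, rule (4) is attractive because it needs no thinning, folds or reserve. It also remains exact when a fixed number of iid units is labeled, with weight one on those units and on the test point (Appendix F).

## 5 Conclusion

When labeling probabilities are known, exact distribution-free coverage is compatible with semiparametric efficiency. For Euclidean covariates, the smallest coverage variance of an exact threshold is $(1+o(1))V_*/N$ at every distribution, and one procedure attains it everywhere. A poor learner can forfeit the gain, but it cannot affect validity. The optimal second-order term remains open.

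## Appendix

We write $\lesssim$ for inequality up to a constant depending only on $\alpha$ and $K$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $U_i=F(S_i)$. Almost surely the scores are distinct, and $1\{S_i\le t\}=1\{U_i\le F(t)\}$ for all $t$.

We use the following elementary bound. If the $\xi_i$ are independent and centered, with $|\xi_i|\le2$ and $\sum_iE\xi_i^2\le\nu$, then
$$E\Big(\sum_i\xi_i\Big)^4\le3\nu^2+4\nu.\tag{5}$$

### A Proof of Proposition 1

Condition on the $B_i$, and let $m=\sum_{i\in J}B_i$. Let $S_0\sim F$ be an independent score. The left side of the inequality in (2) is nondecreasing in $t$, and the right side is nonincreasing. Also $\Pr(S_0=Q)=0$. Hence $EF(Q)$ is the probability that the inequality holds at $t=S_0$.

The score $S_0$ and the $m$ retained scores are iid. Given their unordered values, the left side at $t=S_0$ is uniform on $[0,m+1]$. The right side is the sum of $a$ over those values, which is then a fixed number in $[0,m+1]$. The conditional probability is therefore the average of $a$ over the $m+1$ scores, whose expectation is $Ea(S)$.

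For (3), let $A=\sum_{i\in J}B_ia(S_i)\in[0,m]$, and let $r$ count the retained scores that are at most $Q$. If $Q>-\infty$, letting $t\uparrow Q$ in (2) gives $r\le A+2$, because at most one score equals $Q$. If $Q=-\infty$, then $r=0$. If $Q<\infty$, letting $t\downarrow Q$ gives $r\ge A-1$. If $Q=\infty$, then $r=m\ge A$. ∎

### B Proof of Theorem 1

For every $t$ and every $[0,1]$-valued $g$,
$$|\psi_i(g,t)-\beta|\le1/\pi_0,\qquad E(\psi_i(g,t)-\beta)^2\le1/\pi_0.\tag{6}$$
To see this, write $\psi_i-\beta=(1\{S_i\le t\}-\beta)+(W_i-1)(1\{S_i\le t\}-g(X_i))$. This gives the first bound when $T_i=1$, while $\psi_i=g(X_i)$ when $T_i=0$. The second bound follows because $W_i-1$ has conditional mean zero and conditional variance $1/\pi(X_i)-1$.

Condition on all variables other than the observations and thinning variables of fold $k$. This fixes $t_k$ and $g_k$. The $d_i$ in that fold are then iid, with mean
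$$\pi_0(F(t_k)-\beta)-\pi_0(F(t_k)-\beta)=0.$$
By (6), they satisfy $|d_i|\le2$ and $Ed_i^2\le4\pi_0$.

Number them $d_1,\dots,d_M$, and let $D_0=0,D_1,\dots,D_M$ be their partial sums. Then
$$\Delta_k=\sum_{j=1}^Md_j\chi_j,\qquad\chi_j=1\Big\{\max_{0\le l<j}|D_l|\le\tau-2\Big\}.\tag{7}$$
Since $\chi_j$ depends only on earlier terms, $E\Delta_k=0$ and $E\Delta_k^2\le4n$. Also $|\Delta_k|\le\tau$. Hence $Eb=\beta$ and $|b-\beta|\le\min(\alpha,\beta)$, so $b\in[0,1]$.

Let $\mathcal F$ be generated by everything used in steps 1 and 2 of the algorithm. It is independent of the reserve. Proposition 1, applied conditionally, gives
$$E[C\mid\mathcal F]=(1-\varepsilon)F(q_0)+\varepsilon b.\tag{8}$$
The same proposition gives $EF(q_0)=\beta$. Taking expectations in (8) completes the proof. ∎

### C Proof of Theorem 2

The conditions imply $n\ge4$, $\varepsilon n\ge\sqrt n$ and $2n^{-1/4}\le\eta\le3/2$. Let $J=\bigcup_kJ_k$ and $\mu=E[C\mid\mathcal F]$. Steps 1 to 4 analyze $\mu$, and Step 5 analyzes $C-\mu$. Lemmas 1 and 2 are in Appendix G.

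**Step 1: the initial threshold.** We have $|J|\pi_0=(1-\varepsilon)n$. By (8) and Lemma 2,
$$\mu-\beta=\frac1n\Big[\sum_k\Delta_k-\sum_{i\in J}B_i(I_i-\beta)\Big]+r_1,\qquad\|r_1\|_2\lesssim n^{-3/4}.$$

**Step 2: the effect of stopping.** In the notation of (7), $D_M-\Delta_k=\sum_jd_j(1-\chi_j)$ is a sum of martingale differences. Hence
$$E(D_M-\Delta_k)^2\le4n\Pr(\chi_M=0).$$
If $\tau\ge4$, Kolmogorov's maximal inequality gives $\Pr(\chi_M=0)\le16n/\tau^2$. If $\tau<4$, this bound exceeds one and holds trivially. It follows that
$$\frac1n\Big\|\sum_k\Delta_k-\sum_{i\in J}d_i\Big\|_2\lesssim\frac1{\varepsilon n}\le\frac{\eta}{\sqrt n}.$$

**Step 3: the pilot thresholds.** For $i\in J_k$,
$$d_i-B_i(I_i-\beta)=-\pi_0\big(\psi_i(g_k,q)-\beta\big)+e_i,\qquad e_i=(B_i-\pi_0W_i)\big(1\{S_i\le t_k\}-I_i\big).$$
Given $t_k$, the $e_i$ in the fold are iid and centered. Their second moment is at most $\pi_0|F(t_k)-\beta|$, because $E[(B_i-\pi_0W_i)^2\mid X_i,Y_i]\le\pi_0$. Lemma 2 gives $E|F(t_k)-\beta|\lesssim n^{-1/2}$. Thus $n^{-1}\|\sum_{i\in J}e_i\|_2\lesssim n^{-3/4}$.

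Since $\pi_0/n=1/N$, Steps 1 to 3 yield
$$\|\mu-\beta+\Lambda\|_2\lesssim\eta/\sqrt n.\tag{9}$$

**Step 4: the leading term.** Let $\Lambda_k=\sum_{i\in J_k}(\psi_i(g_k,q)-\beta)$. Given everything outside fold $k$, it has mean zero and variance $|J_k|V(g_k)$.

Take $k\ne l$. Because $K=2L+1$, we may assume, after exchanging them if necessary, that $l\notin\{k-1,\dots,k-L\}$. Then $\Lambda_k$ does not depend on fold $l$. Conditioning on everything outside fold $l$ gives $E\Lambda_k\Lambda_l=0$. Since $\bar V\le1/\pi_0$ by (6),
$$E\Lambda^2=(1-\varepsilon)\bar V/N\le1/n.\tag{10}$$

**Step 5: the reserve.** Condition on $\mathcal F$. Put $u_0=F(q_0)$, $\nu=\varepsilon n$ and
$$G(u)=\nu^{-1}\sum_{i\in R}B_i1\{U_i\le u\},\qquad Z=G(C)-G(u_0).$$
By (3), $Z$ is within $2/\nu$ of $\varepsilon(bG(1)-G(u_0))$. The latter has conditional mean $\varepsilon(b-u_0)=\mu-u_0$. By (5), the conditional $L^4$ norm of $Z-(\mu-u_0)$ is $\lesssim\varepsilon/\sqrt\nu+1/\nu$.

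Lemma 1 therefore applies conditionally, with weights $B_i/\pi_0$ and with $h$ a constant multiple of
$$\varepsilon|b-u_0|+\varepsilon/\sqrt\nu+1/\nu.$$
We have $\varepsilon E|b-\beta|\lesssim n^{-1/2}$ because $E\Delta_k^2\le4n$, and $E|u_0-\beta|\lesssim n^{-1/2}$ by Lemma 2. The remaining two terms are each at most $n^{-1/2}$. Thus $Eh\lesssim n^{-1/2}$.

Writing $C-\mu=(C-u_0-Z)+(Z-(\mu-u_0))$, we obtain
$$E(C-\mu)^2\lesssim\frac{Eh}{\nu}+\frac{\varepsilon^2}{\nu}+\frac1{\nu^2}\lesssim\frac1n\Big(\frac1{\varepsilon\sqrt n}+\varepsilon+\frac1{\varepsilon^2n}\Big)\lesssim\frac\eta n.\tag{11}$$

**Step 6: conclusion.** Equations (9) and (11) give the first claim. For the second, Theorem 1 gives
$$\operatorname{Var}(C)=E(\mu-\beta)^2+E(C-\mu)^2.$$
By (9), (10) and the Cauchy–Schwarz inequality, $|E(\mu-\beta)^2-E\Lambda^2|\lesssim\eta/n$. Finally, $|E\Lambda^2-\bar V/N|\le\varepsilon/n$. Together with (11), these bounds prove the claim. ∎

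### D Proofs of Proposition 2 and Corollary 1

**Proposition 2.** Condition on $t_k$ and $f_k$, which are independent of fold $k-1$. Let $g_\lambda=\lambda_0(1-f_k)+\lambda_1f_k$. Let $\hat\ell(\lambda)$ be the regression objective divided by the fold size $M\ge N/(2K)$, and let $\ell(\lambda)$ be its conditional mean.

The function $\hat\ell$ is a quadratic polynomial in two variables. Each of its six coefficients is an average of iid terms bounded in absolute value by $2T_i/\pi(X_i)^2$. These terms have second moment at most $4\pi_0^{-3}$. Therefore
$$E\sup_{\lambda\in[0,1]^2}|\hat\ell(\lambda)-\ell(\lambda)|\lesssim(M\pi_0^3)^{-1/2}\lesssim\frac1{\pi_0\sqrt n}.$$
Changing a binary label changes the squared error of a $[0,1]$-valued prediction by at most one. So (1) gives, for every $\lambda$,
$$|\ell(\lambda)+\beta(1-\beta)-V(g_\lambda)|\le|F(t_k)-\beta|/\pi_0.$$
By Lemma 2, the right side has expectation $\lesssim1/(\pi_0\sqrt n)$.

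Since $g_k$ minimizes $\hat\ell$, the difference $V(g_k)-\min_\lambda V(g_\lambda)$ is at most twice the sum of these two uniform errors. The choices $\lambda=(\beta,\beta)$ and $\lambda=(0,1)$ finish the proof. ∎

**Corollary 1.** Part i) combines Theorem 2, Proposition 2 and (1).

For ii), Proposition 2 and (1) imply $E\|g_k-g_*\|_\pi^2\to0$. Hence $\bar V\to V_*$, and Theorem 2 gives the limiting variance. Next,
$$\psi_i(g_k,q)-\psi_i(g_*,q)=(1-W_i)\big(g_k(X_i)-g_*(X_i)\big).$$
The sum of these terms over fold $k$ has second moment $|J_k|\,E\|g_k-g_*\|_\pi^2=o(N)$. By Theorem 2,
$$\sqrt N(C-\beta)=-N^{-1/2}\sum_{i\notin R}\big(\psi_i(g_*,q)-\beta\big)+o_p(1).$$
Since $\varepsilon\to0$, the central limit theorem gives the result.

For iii), let $f^t(x)$ be the average of $1\{S_i\le t\}$ over the labeled training units in the cube containing $x$, with value zero on empty cubes. The learner returns $f_k=f^{t_k}$. We use the following theorem [8, Theorem 4.2]: for any distribution with a square-integrable response, histogram regression from $m$ iid points on cubes of side $h$ converges in mean squared error to the regression function, provided $h\to0$ and $mh^d\to\infty$.

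Here $m$ is of order $N$ with probability tending to one. The covariate law of a labeled unit is at least $\pi_0$ times that under $P$, and the conditional law of its score is unchanged. Hence $E|f^t(X)-\Pr(S\le t\mid X)|\to0$ for each fixed $t$.

For small $\delta>0$, choose $t_\pm$ with $F(t_\pm)=\beta\pm\delta$. By Lemma 2, $t_-\le t_k\le t_+$ with probability tending to one, and then $f^{t_-}\le f_k\le f^{t_+}$. The limits of these two bounds are each at $L^1$ distance $\delta$ from $g_*$. Thus $\limsup E|f_k(X)-g_*(X)|\le2\delta$. Let $\delta\to0$, and use that both functions take values in $[0,1]$ and that $1/\pi\le1/\pi_0$. ∎

### E Proof of Theorem 3

We adapt the Cramér–Rao and Chapman–Robbins arguments [4]. An extra term appears because the coverage of a fixed set also changes with the distribution. Define
$$v(X,Y)=g_*(X)-\beta+\frac{I-g_*(X)}{\pi(X)}.$$
Then $|v|\le1/\pi_0$, $E[v\mid X]=g_*(X)-\beta$, $Ev=0$ and $E[Iv]=V_*$. For $|\theta|<\pi_0$, the measure $dP_\theta=(1+\theta v)\,dP$ is a distribution satisfying Assumption 1.

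The likelihood ratio of one observation is $1+\theta v$ if it is labeled, and $1+\theta E[v\mid X]$ otherwise. In both cases it equals $1+\theta\phi_i$, where $\phi_i=\psi_i(g_*,q)-\beta$ has mean zero and variance $V_*$. With $\mathcal L_\theta=\prod_i(1+\theta\phi_i)$, the expected coverage under $P_\theta$ is
$$E\Big[\mathcal L_\theta\Big(C+\theta\int_\Gamma v\,dP\Big)\Big],\tag{12}$$
where $E$ and $C$ refer to $P$. Writing $\kappa=P(\Gamma\,\triangle\,\{s\le q\})$, we also have
$$\Big|\int_\Gamma v\,dP-V_*\Big|\le\kappa/\pi_0.\tag{13}$$

For i), expression (12) is a polynomial in $\theta$ that equals $\beta$ near zero. Its derivative at zero vanishes, so
$$\operatorname{Cov}\Big(C,\sum_i\phi_i\Big)=-E\int_\Gamma v\,dP.$$
Let $\sigma^2=\operatorname{Var}(C)$. For a threshold rule $\kappa=|C-\beta|$, so $E\kappa\le\sigma$. By Cauchy–Schwarz and (13), $\sigma\sqrt{NV_*}\ge V_*-\sigma/\pi_0$. Therefore
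$$\sigma\ge\frac{V_*}{\sqrt{NV_*}+1/\pi_0}\ge\sqrt{\frac{V_*}N}-\frac1{N\pi_0}.$$

For ii), fix $h>0$ and take $\theta=h/\sqrt N$. Then
$$\operatorname{Var}(\mathcal L_\theta)=(1+\theta^2V_*)^N-1\le e^{h^2V_*}-1.$$
Since $E\kappa^2\le E\kappa\to0$, Cauchy–Schwarz and (13) give $E[\mathcal L_\theta\int_\Gamma v\,dP]\to V_*$. Both (12) and $EC$ equal $\beta+o(N^{-1/2})$. Subtracting one from the other gives $\sqrt N\operatorname{Cov}(\mathcal L_\theta,C)\to-hV_*$. Hence
$$\liminf_NN\operatorname{Var}(C)\ge\frac{h^2V_*^2}{e^{h^2V_*}-1}.$$
Let $h\to0$. ∎

### F Proof of Theorem 4

**Exactness.** The sets are nested because $t_\beta(x)$ is nondecreasing in $\beta$.

Let $(X_0,Y_0)\sim P$ be a test pair. Give it its own indicator $T_0\sim\operatorname{Bernoulli}(\pi(X_0))$, and for this part of the proof redefine $W_0=T_0/\pi(X_0)$. This agrees with (4) when $T_0=1$. Since $W_0$ has conditional mean one, the expected coverage is $E[W_01\{(4)\text{ holds}\}]$.

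Let $A$ be the right side of (4), and put $A_i=\sum_{j=0}^NW_j1\{S_j<S_i\}$. Integrating over $\zeta$ turns $W_01\{(4)\text{ holds}\}$ into the length of $[A_0,A_0+W_0)\cap[0,A]$.

The $N+1$ triples are iid, and $A$ is a symmetric function of them. The intervals $[A_i,A_i+W_i)$ partition $[0,\sum_iW_i)$, and $0\le A\le\sum_iW_i$. Averaging over the $N+1$ indices therefore shows that the expected coverage is $EA/(N+1)$. Given $H$ and all covariates, each $W_i$ has mean one. So $EA=(N+1)\beta$, by the definition of $t_\beta$.

If instead a fixed set of $m$ units is labeled and unit weights are used, the same argument over those units and the test point gives $EA/(m+1)$. Each $H(t_\beta\mid X_i)$ has mean $\beta$, by exchangeability of all $N+1$ covariates. The expected coverage is again $\beta$.

**Efficiency.** We return to $W_0=1/\pi(x)$. Choose $t'$, as a function of $H$ and the calibration covariates, so that the numbers $a_i=H(t'\mid X_i)$ satisfy $\sum_{i=1}^Na_i=N\beta$. The differences $H(t_\beta(x)\mid X_i)-a_i$ all have the same sign, so
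$$\sum_{i=1}^N|H(t_\beta(x)\mid X_i)-a_i|=|\beta-H(t_\beta(x)\mid x)|\le1.$$
For every $x$, the right side of (4) is thus within $2/\pi_0$ of $A'=\sum_{i=1}^NW_ia_i$.

Let $\hat q(x)$ be the supremum of the score values satisfying (4), and let $G(u)=N^{-1}\sum_{i=1}^NW_i1\{U_i\le u\}$. Taking one-sided limits as in the proof of (3) shows that $NG(F(\hat q(x)))$ is within $1/\pi_0$ of the right side of (4). Hence $|G(F(\hat q(x)))-A'/N|\le3/n$ for all $x$.

The coverage $C$ lies between $\inf_xF(\hat q(x))$ and $\sup_xF(\hat q(x))$. The function $G$ is nondecreasing, with jumps of size at most $1/n$. So $|G(C)-A'/N|\le4/n$. Using $\sum_ia_i=N\beta$, we obtain
$$G(C)-G(\beta)=-\frac1N\sum_{i=1}^N\big(\psi_i(g_0,q)-\beta\big)+\frac1N\sum_{i=1}^N(W_i-1)\big(a_i-g_0(X_i)\big)+O(1/n).\tag{14}$$

Given $H$ and the covariates, the terms of the second sum are independent, centered and bounded. That sum has second moment at most $\pi_0^{-1}\sum_iE|a_i-g_0(X_i)|$. Monotonicity gives
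$$\sum_i|a_i-H(t_N^\circ\mid X_i)|=\Big|N\beta-\sum_iH(t_N^\circ\mid X_i)\Big|,$$
and therefore
$$\sum_iE|a_i-g_0(X_i)|\le E\Big|N\beta-\sum_ig_0(X_i)\Big|+2N\,E|H(t_N^\circ\mid X)-g_0(X)|=o(N).$$
The second average in (14) is thus $o(N^{-1/2})$ in $L^2$.

Both averages in (14) have $L^4$ norm $O(N^{-1/2})$, by (5) after rescaling. Lemma 1 then shows that $C-\beta$ differs from (14) by $O(N^{-3/4})$ in $L^2$. Hence $\sqrt N(C-\beta)$ differs from $-N^{-1/2}\sum_i(\psi_i(g_0,q)-\beta)$ by a term tending to zero in $L^2$. Both claims follow. ∎

### G Proof of auxiliary lemmas

The first lemma is a moment version of the Bahadur representation [1]. It allows the evaluation point to depend on the data arbitrarily.

**Lemma 1.** *Let $(U_i,w_i)$, $i\le M$, be iid with $U_i\in[0,1]$, $0\le w_i\le1/\pi_0$ and $E[w_i1\{U_i\le u\}]=u$ for $u\in[0,1]$. Put $\nu=M\pi_0$ and $G(u)=M^{-1}\sum_iw_i1\{U_i\le u\}$. Fix $u_0\in[0,1]$, let $\hat u$ be any $[0,1]$-valued random variable, and set $Z=G(\hat u)-G(u_0)$. If $h\ge\max(\|Z\|_4,1/\nu)$, then*
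$$\|\hat u-u_0\|_4\lesssim h,\qquad\|\hat u-u_0-Z\|_2\lesssim\sqrt{h/\nu}.$$

*Proof.* If $\hat u>u_0+t$ for some $t>0$, then $u_0+t<1$ and $Z\ge G(u_0+t)-G(u_0)$. Multiplied by $\nu$, this increment is a sum of independent $[0,1]$-valued variables with total mean $\nu t$. By Chernoff's bound, the increment is at most $t/2$ with probability at most $e^{-\nu t/8}$. The same argument applies below $u_0$, so
$$\Pr(|\hat u-u_0|>t)\le\Pr(|Z|>t/2)+2e^{-\nu t/8}.$$
Integrating against $4t^3\,dt$ proves the first claim.

For the second claim, define
$$e(u)=G(u)-G(u_0)-(u-u_0),\qquad\xi(r)=\sup_{|u-u_0|\le r}|e(u)|.$$
Symmetrize with independent random signs. Given the data, the symmetrized process on either side of $u_0$ is a sequence of partial sums of independent centered terms. Doob's $L^4$ inequality and the fourth-moment bound for sums of random signs give
$$E\xi(r)^4\lesssim M^{-4}E\Big(\sum_iw_i^21\{|U_i-u_0|\le r\}\Big)^2\le\nu^{-4}E\Big(\sum_i\pi_0w_i1\{|U_i-u_0|\le r\}\Big)^2.$$
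The last sum has independent $[0,1]$-valued terms and mean at most $2\nu r$. Its second moment is at most $4\nu^2r^2+2\nu r$. Thus $\|\xi(r)\|_4\lesssim\sqrt{r/\nu}$ whenever $r\ge1/\nu$.

Splitting the range of $|u-u_0|$ into dyadic intervals gives
$$\Xi:=\sup_u\frac{|e(u)|}{h+|u-u_0|}\le\sum_{j\ge0}\frac{2\,\xi(2^jh)}{2^jh},$$
so $\|\Xi\|_4\lesssim(h\nu)^{-1/2}$. Finally, $|\hat u-u_0-Z|=|e(\hat u)|\le\Xi\,(h+|\hat u-u_0|)$. Cauchy–Schwarz and the first claim complete the proof. ∎

**Lemma 2.** *Suppose $n\ge1$ and $|J|\ge N/(2K)$. Put $\nu=|J|\pi_0$ and $t=Q(J,\beta)$. Then*
$$\|F(t)-\beta\|_2\lesssim n^{-1/2},\qquad\Big\|F(t)-\beta+\frac1\nu\sum_{i\in J}B_i(I_i-\beta)\Big\|_2\lesssim n^{-3/4}.$$

*Proof.* Apply Lemma 1 to the units in $J$, with $w_i=B_i/\pi_0$, $u_0=\beta$ and $\hat u=F(t)$. By (3), $Z$ is within $2/\nu$ of $-\nu^{-1}\sum_{i\in J}B_i(I_i-\beta)$. Since $n/(2K)\le\nu\le n$, inequality (5) allows us to take $h$ to be a constant multiple of $n^{-1/2}$. Both bounds follow. ∎

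## References

[1] R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 1966.

[2] M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban and Y. Romano. Synthetic-powered predictive inference. 2025.

[3] A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

[4] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.

[5] P. L. Cohen and C. B. Fogarty. No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika*, 2024.

[6] B.-S. Einbinder, L. Ringel and Y. Romano. Semi-supervised risk control via prediction-powered inference. arXiv:2412.11174, 2024.

[7] Y. Guo, D. Coey, M. Konutgan, W. Li, C. Schoener and M. Goldman. Machine learning for variance reduction in online experiments. *NeurIPS*, 2021.

[8] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

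[10] T. C. Hesterberg and B. L. Nelson. Control variates for probability and quantile estimation. *Management Science*, 1998.

[12] N. Kallus, X. Mao and M. Uehara. Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. *JMLR*, 2024.

[13] A. Y. C. Kuk and T. K. Mak. Median estimation in the presence of auxiliary information. *JRSS B*, 1989.

[14] L. Lei and E. J. Candès. Conformal inference of counterfactuals and individual treatment effects. *JRSS B*, 2021.

[15] Y. Min, L. Peng and C. Zou. Stable localized conformal prediction via transduction. arXiv:2605.01452, 2026.

[16] S. Park, E. Dobriban, I. Lee and O. Bastani. PAC prediction sets under covariate shift. *ICLR*, 2022.

[17] H. Qiu, E. Dobriban and E. Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. *JRSS B*, 2023.

[18] J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

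[19] D. B. Rubin and M. J. van der Laan. Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics*, 2008.

[20] R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

[21] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

[22] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[23] G. Wang, L. Peng, L. Liu and C. Zou. Moment-calibrated conformal prediction with side information. arXiv:2610.15268, 2026.

[24] Y. Yang, A. K. Kuchibhotla and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. *JRSS B*, 2024.

[25] X. Zhou et al. Semi-supervised conformal prediction with unlabeled nonconformity score. arXiv:2505.21147, 2025.
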